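# A Short Proof of Convergence in Kantorovich's Theory for Singular Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolkowicz and Zlobec gave conditions under which the best approximate solutions of a sequence of approximate equations converge to the best approximate solution of a possibly inconsistent equation $Ax=b$. Here $A$ is a bounded linear operator between Banach spaces, with complemented null space and closed complemented range. This paper derives their convergence theorem, together with its error bound, from one scalar inequality in which a relative error is estimated in terms of itself. No solvability lemma, infinite series or preliminary stability theorem is needed. The proof also shows that four of their hypotheses can be omitted.

*AMS subject classifications.* Primary 65J05; Secondary 15A09, 41A65.

*Key words and phrases.* Best approximate solution, generalized inverse, singular equation, Kantorovich's theory of approximation methods.

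## 1. Introduction

Let $A$ be a bounded linear operator between Banach spaces, with complemented null space and closed complemented range. The equation

$$Ax=b \tag{1}$$

may have no solution or many, but the generalized inverse of $A$ singles out a best approximate solution $x^*=A^+b$. To compute it, one replaces (1) by simpler equations

$$\bar A\bar x=\bar b \tag{2}$$

and asks whether their best approximate solutions tend to $x^*$, and how fast.

For invertible operators this question is answered by the theory of Kantorovich [1], presented in the book of Kantorovich and Akilov [2] and refined by Thomas [8]. Moore and Nashed [3] treated generalized inverses by way of collectively compact approximation. Kantorovich's own approach was carried over to singular equations by Zlobec [10] in Hilbert spaces and by Wolkowicz and Zlobec [9] in Banach spaces. The central result of the latter theory is the convergence theorem [9, Theorem 5]. Its proof has four stages:

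(i) A solvability criterion is established by successive approximations [9, Lemma 1].

(ii) The criterion is used to solve the approximate equation and to bound $\|\bar A^+\|$ [9, Theorem 3 and Corollary 4].

(iii) The error is estimated in terms of $\|\bar A^+\|$ [9, Theorem 4].

(iv) The two estimates are combined in the limit.

We know of no later simplification of this proof.

The proof given here replaces the first three stages by a single inequality. Consider all vectors that lie within a small relative distance $\delta$ of the trial space, and let $\theta$ be the worst relative error that the method makes on them. The residual left by approximating such a vector turns out to be the data for another such vector, which is smaller by a factor $q$. This gives

$$\theta\le\delta+q(1+\theta).$$

Since $\theta$ is finite, it tends to zero with $\delta$ and $q$.

Several ingredients are borrowed. The approximating vectors in Lemma 1(a) and (b) below, and the use of $A^+H_0^{-1}$ to lift data from (2) to (1), come from the proofs of [9, Theorems 3 and 4], which follow [2]. Splitting an error into an approximation term and a consistency term is familiar from Strang's lemma [7]. Absorbing a small multiple of an unknown error is also a standard device, used for instance by Schatz [5]; see Spence [6] for a recent account. Our contribution is to apply it to a set containing both $x^*$ and all the lifted residuals, so that stability and convergence require only one estimate.

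Section 2 lists the notation and the conditions. The whole proof is in Section 3, where the theorem of [9] appears as Corollary 1. Section 4, which is not needed for that proof, records estimates for a single approximate equation and gives an example. The iterative methods of [9], and its verification of the conditions for Galerkin's method, are not considered here.

## 2. Generalized Inverses and Approximate Equations

Let $X,Y,\bar X,\bar Y$ be real or complex Banach spaces. We write $N(T)$ and $R(T)$ for the null space and range of a bounded linear operator $T$. Suppose that both are closed and that closed complements $N(T)^c$ and $R(T)^c$ have been chosen. Let $P_{R(T)}$ be the projection onto $R(T)$ along $R(T)^c$. The *generalized inverse* of $T$ is the bounded operator

$$T^+=(T|_{N(T)^c})^{-1}P_{R(T)};$$

see, e.g., Nashed [4]. We use only the following immediate consequences of this definition:

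$$R(T^+)=N(T)^c,\qquad T^+Tx=x\ \ \text{for } x\in N(T)^c,\qquad TT^+=P_{R(T)},\qquad T^+P_{R(T)}=T^+ .$$

The setting is that of [9, Section 5]. The operators $A,M\colon X\to Y$ and $\bar A\colon\bar X\to\bar Y$ are bounded and have generalized inverses in the above sense. The *best approximate solutions* of (1) and (2) are $x^*=A^+b$ and $\bar x^*=\bar A^+\bar b$. In particular, $x^*\in N(A)^c$ and $Ax^*=P_{R(A)}b$.

The two equations are linked by nonzero closed subspaces $\tilde X\subset X$, $\tilde Y\subset Y$ and Banach space isomorphisms $J_0\colon\tilde X\to\bar X$, $H_0\colon\tilde Y\to\bar Y$. The operator $H\colon Y\to\bar Y$ is a bounded linear extension of $H_0$, and $J\colon X\to\bar X$ is a linear extension of $J_0$. The *trial space* is

$$Z=N(M)^c\cap\tilde X .$$

The conditions below keep the labels they have in [9]. In them, $\epsilon,\eta_1,\eta_2$ are nonnegative constants.

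(I) $A=M+N$ and $N(A)^c\subset N(M)^c$.

(II) $J_0Z\subset N(\bar A)^c$.

(III) $\bar A^+\bar b=\bar A^+HP_{R(A)}b$.

(IV) $\|\bar AJ_0z-HAz\|\le\epsilon\|z\|$ whenever $z\in Z$.

(V) Each $x\in N(A)^c$ admits $u\in Z$ with $\|Mu-P_{R(M)}Nx\|\le\eta_1\|x\|$.

(VI) Some $v\in Z$ satisfies $\|Mv-P_{R(M)}P_{R(A)}b\|\le\eta_2\|P_{R(A)}b\|$.

(A) $M^+\tilde Y\subset\tilde X$.

(B) $H_0^{-1}HR(A)\subset R(A)$.

(D) $R(\bar A)\subset HR(A)$.

Two further conditions are assumed in [9, Theorem 5], but we shall not use them:

(C) $J(N(M)^c)$ is closed.

(E) $J(N(M)^c)\subset N(\bar A)^c$.

For a sequence of approximate equations, the spaces $X,Y$, the operators $A,M,N,A^+,M^+$ and the vector $b$ are fixed. Everything else may depend on the index $n$, which is suppressed.

## 3. Convergence of the Best Approximate Solutions

Put $G=J_0^{-1}\bar A^+HA$, a bounded operator on $X$. Condition (III) gives

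$$J_0^{-1}\bar x^*=Gx^*, \tag{3}$$

so the error to be estimated is $x^*-Gx^*$. Define

$$\delta=(\eta_1+\eta_2\|A\|)\|M^+\|,\qquad q=\big[\epsilon(1+\delta)+\delta\|HA\|\big]\,\|A^+H_0^{-1}\|, \tag{4}$$

$$K=\{x\in X:\ \|x-z\|\le\delta\|x\|\ \text{ for some } z\in Z\}.$$

Let $\theta$ be the least nonnegative constant such that $\|x-Gx\|\le\theta\|x\|$ for all $x\in K$. Clearly $\theta\le1+\|G\|<\infty$.

**LEMMA 1.** *Assume* (I)–(VI), (A), (B) *and* (D). *Then*

(a) $x^*\in K$;

(b) *for every $r\in HR(A)$, the vector $w=A^+H_0^{-1}r$ lies in $K$ and satisfies $HAw=r$;*

(c) $\theta\le\delta+q(1+\theta)$.

*Proof.* Let $x\in N(A)^c$ and take $u$ from (V). By (I), $x=M^+Mx=M^+Ax-M^+Nx$. Hence

$$\|x-(M^+Ax-u)\|=\|M^+(Mu-P_{R(M)}Nx)\|\le\eta_1\|M^+\|\,\|x\|. \tag{5}$$

(a) Applying $M^+$ to the vector in (VI) gives $\|v-M^+Ax^*\|\le\eta_2\|M^+\|\,\|A\|\,\|x^*\|$. Together with (5) for $x=x^*$, this shows that $v-u\in Z$ is within $\delta\|x^*\|$ of $x^*$.

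(b) By (B), $Aw=H_0^{-1}r\in\tilde Y$. Thus $HAw=r$, and $M^+Aw\in Z$ by (A). Now (5) for $x=w$ shows that $w\in K$.

(c) Let $x\in K$ and choose $z\in Z$ with $\|x-z\|\le\delta\|x\|$. The residual

$$r=HAx-\bar AJ_0z=HA(x-z)+(HAz-\bar AJ_0z)$$

lies in $HR(A)$ by (D), so (b) supplies a corresponding $w\in K$. Since $\|z\|\le(1+\delta)\|x\|$, condition (IV) gives $\|w\|\le q\|x\|$. By (b) and (II),

$$Gw=J_0^{-1}\bar A^+r=Gx-z .$$

Therefore

$$\|x-Gx\|\le\|x-z\|+\|Gw\|\le\delta\|x\|+(1+\theta)\|w\|\le[\delta+q(1+\theta)]\,\|x\|. \qquad\square$$

**THEOREM 1.** (*Convergence with an error bound.*) *Let a sequence of approximate equations satisfy* (I)–(VI), (A), (B) *and* (D) *for every $n$. Suppose that*

$$h=\sup_n\|H_0^{-1}\|<\infty\qquad\text{and}\qquad\tau=\epsilon+(\eta_1+\eta_2)\|H\|\longrightarrow0 .$$

*Then $\eta_1\to0$, $\eta_2\to0$, and there is a constant $C$ such that, for every $n$,*

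$$\|x^*-J_0^{-1}\bar x^*\|\le C\tau\|x^*\| .$$

*Proof.* Since $HH_0^{-1}=I$, we have $1\le h\|H\|$, and so $\eta_1+\eta_2\le h\tau\to0$. It then follows from (4) that $\delta+q\le C'\tau$, with $C'$ independent of $n$.

Each $\theta$ is finite, and Lemma 1(c) gives $\theta\le2\delta+1$ as soon as $q\le\frac12$. Hence $\Theta=\sup_n\theta<\infty$. Using Lemma 1(c) again, we get $\theta\le(1+\Theta)C'\tau$ for every $n$. The estimate now follows from (3) and Lemma 1(a). $\square$

**COROLLARY 1** (WOLKOWICZ AND ZLOBEC [9, Theorem 5]). *Let a sequence of approximate equations satisfy* (I)–(VI) *and* (A)–(E) *for every $n$. Suppose that $\|J_0\|$, $\|H_0^{-1}\|$ and $\|P_{R(\bar A)}\|$ are bounded in $n$, and that*

$$\epsilon\|J_0^{-1}\|\to0,\qquad\eta_1\|J_0^{-1}\|\,\|H\|\to0,\qquad\eta_2\|J_0^{-1}\|\,\|H\|\to0 .$$

*Then $\eta_1\to0$, $\eta_2\to0$ and $J_0^{-1}\bar x^*\to x^*$. Moreover, with constants $c_1,\dots,c_5$ independent of $n$,*

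$$\|x^*-J_0^{-1}\bar x^*\|\le\Big[\epsilon c_1\|J_0^{-1}\|+\eta_1\big(c_2+c_3\|J_0^{-1}\|\,\|H\|\big)+\eta_2\big(c_4+c_5\|J_0^{-1}\|\,\|H\|\big)\Big]\|x^*\| .$$

*Proof.* Let $a=\sup_n\|J_0\|$. Then $1\le a\|J_0^{-1}\|$, so $\tau\le a\|J_0^{-1}\|\tau\to0$. Apply Theorem 1 and take $c_1=c_3=c_5=aC$ and $c_2=c_4=0$. $\square$

*Remark 1.* Theorem 1 omits four hypotheses of Corollary 1, namely (C), (E) and the bounds on $\|J_0\|$ and $\|P_{R(\bar A)}\|$. It also removes the factor $\|J_0^{-1}\|$ from the limit conditions and from the error bound.

*Remark 2.* In [9], successive approximations are used to construct a solution of the approximate equation. For the convergence theorem this construction is unnecessary, because the bounded operator $\bar A^+$ is part of the data. Its boundedness for each fixed $n$ makes $\theta$ finite, and Lemma 1(c) supplies the uniformity in $n$.

## 4. Estimates for a Single Approximate Equation

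Lemma 1 yields an explicit error bound that does not involve $\bar A^+$.

**COROLLARY 2.** *Assume* (I)–(VI), (A), (B) *and* (D). *If $q<1$, then*

$$\|x^*-J_0^{-1}\bar x^*\|\le\frac{\delta+q}{1-q}\,\|x^*\| .$$

*Proof.* Solve the inequality in Lemma 1(c) for $\theta$, and use (3) and Lemma 1(a). $\square$

The two estimates that precede the convergence theorem in [9] can also be recovered, with their original constants.

**COROLLARY 3** (WOLKOWICZ AND ZLOBEC [9, Theorem 4]). *Assume only* (I)–(VI), *and let $c=\min\{1,\delta\}$. Then*

$$\|x^*-J_0^{-1}\bar x^*\|\le\Big[\epsilon(1+c)\|J_0^{-1}\|\,\|\bar A^+\|+c\big(1+\|J_0^{-1}\bar A^+HA\|\big)\Big]\|x^*\| .$$

*Proof.* The proof of Lemma 1(a) used only (I), (V) and (VI). Hence some $z\in Z$ satisfies $\|x^*-z\|\le c\|x^*\|$; if $\delta>1$, take $z=0$. By (II),

$$x^*-Gx^*=(I-G)(x^*-z)+J_0^{-1}\bar A^+(\bar AJ_0z-HAz).$$

Take norms, and use (3), (IV) and $\|z\|\le(1+c)\|x^*\|$. $\square$

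**COROLLARY 4.** *Assume* (I), (II), (IV), (V), (A), (B) *and* (D), *and define $\delta$ and $q$ by* (4) *with $\eta_2=0$. If $q<1$, then*

$$\|\bar A^+\|\le\frac{1+\delta}{1-q}\,\|J_0\|\,\|A^+H_0^{-1}\|\,\|P_{R(\bar A)}\| .$$

*Proof.* Take $b=0$ and $\bar b=0$, so that (III) and (VI) hold with $\eta_2=0$. Lemma 1(c) gives $1+\theta\le(1+\delta)/(1-q)$. For $\bar y\in\bar Y$, the vector $r=P_{R(\bar A)}\bar y$ lies in $HR(A)$ by (D). With $w$ as in Lemma 1(b), we have $\bar A^+\bar y=\bar A^+r=J_0Gw$ and $\|Gw\|\le(1+\theta)\|A^+H_0^{-1}\|\,\|r\|$. The bound follows. $\square$

Since (E) implies (II), this contains [9, Corollary 4]. The following example shows that Theorem 1 applies even in cases where the uniform bound on $\|\bar A^+\|$, on which the proof in [9] rests, is false.

*Example 1.* Let all six spaces be the Euclidean plane, let $J=H=I$, and put $t=1/(n+1)$. Take

$$A=M=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\bar A=\begin{pmatrix}1-t&0\\0&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\end{pmatrix},\qquad\bar b=\begin{pmatrix}1\\0\end{pmatrix}.$$

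Choose all complements orthogonal, except that $R(\bar A)^c$ is spanned by $(1,t)^T$. The hypotheses of Theorem 1 hold with $\epsilon=t$ and $\eta_1=\eta_2=0$. However,

$$P_{R(\bar A)}=\begin{pmatrix}1&-1/t\\0&0\end{pmatrix}\qquad\text{and}\qquad\bar A^+=\frac1{1-t}\,P_{R(\bar A)}$$

are both unbounded in $n$. Here $x^*=(1,0)^T$ and $\bar x^*=x^*/(1-t)$, so the error is $t/(1-t)$. Since $\delta=0$ and $q=t$, the bound of Corollary 2 is attained for every $n$.
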